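\documentclass[preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma*}{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Griffiths inequalities for Gaussian gauge glasses on the Nishimori line without integration by parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the Griffiths inequalities of Okuyama and Ohzeki for gauge glasses with Gaussian disorder on the Nishimori line.
The lattice is finite but otherwise arbitrary, and the spins take values in $Z_q$ or $U(1)$ with the uniform measure.
We write one minus the correlation function as a mean squared deviation and differentiate it once.
A gauge transformation then turns the derivative directly into a sum of squared truncated correlations.
Neither Gaussian integration by parts nor replicas are needed.
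The argument gives the exact derivative formulas, including those for one-body and many-body interactions, and hence also the convexity of the pressure and the Gibbs--Bogoliubov inequality on the Nishimori line.
\end{abstract}
\maketitle

\section{Introduction}

In an Ising ferromagnet, strengthening a coupling cannot decrease the pressure or any spin correlation~\cite{Griffiths,KS}.
These Griffiths inequalities have counterparts for spin glasses on the Nishimori line~\cite{Nishimori,Nishimori2}, where gauge symmetry compensates for the mixed signs of the couplings.
For Ising spins, they were proved by Morita, Nishimori, and Contucci~\cite{MNC} for Gaussian disorder, and by Kitatani~\cite{Kitatani} beyond the Gaussian case.
Okuyama and Ohzeki~\cite{OO} recently proved them for the Gaussian gauge glasses of Ozeki and Nishimori~\cite{ON}.
Their central result is an identity that expresses the derivative of a correlation function as a sum of four squares.
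It implies both the second Griffiths inequality and the convexity of the pressure.
Their proof uses Gaussian integration by parts, followed by four correlation identities involving up to four replicas, after which the terms are regrouped into squares.

Identities of this type are also known in estimation theory, where the Nishimori line describes Bayes-optimal inference~\cite{Iba} and the first derivative of the pressure is given by the I-MMSE relation~\cite{GSV}.
The second derivative has been computed by matrix differential calculus~\cite{PP}, by an expansion at low signal-to-noise ratio combined with an incremental channel~\cite{GWSV}, and by stochastic calculus~\cite{Eldan}.
Most recently, Camilli, Contucci, and Mingione treated arbitrary bounded observables by integration by parts and the Nishimori identity (Lemma~12 of Ref.~\cite{CCM}).
The computation closest to ours is that of El Alaoui and Montanari (Sec.~2.3 of Ref.~\cite{EM}).
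They differentiate the squared posterior mean at fixed noise, integrate two of the resulting terms by parts, and cancel the higher moments.
The sign in the second Griffiths inequality also follows from the familiar fact that added noise cannot improve an estimate, but this fact alone gives neither the identity nor the convexity.

In this paper, we prove the full identity using only the chain rule and gauge invariance.
The point is to choose the right quantity to differentiate.
Let $M$ be the thermal average of the unit vector $(\cos\psi,\sin\psi)$, where $\psi$ is a bond angle, and let $\mathbf e=(1,0)$.
On the Nishimori line, the correlation function has three equal forms:
\[
\E[\mathbf e\cdot M]=\E\bigl[|M|^2\bigr]=1-\E\bigl[|\mathbf e-M|^2\bigr].
\]
References~\cite{MNC,OO} differentiate the first, and Ref.~\cite{EM} differentiates the second.
We differentiate the third.
Its derivative carries the factor $\mathbf e-M$, which a gauge transformation converts into a thermal fluctuation with mean zero.
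The term that would otherwise have to be integrated by parts therefore vanishes, and the only remaining term is the sum of squares.

In the language of estimation theory, this cancellation is the orthogonality principle, which Han and Song~\cite{HS} used in a direct proof of the first-derivative formula.
The theorems below are those of Ref.~\cite{OO}, and the gauge argument is Nishimori's.
Our contribution is the derivation of the second Griffiths inequality in Sec.~\ref{sec:second}, which we have not found in earlier work.
All the required identities are proved here.

Section~II sets up the model and states the theorems, Sec.~III contains the proofs, and Sec.~IV discusses the scope of the argument.

\section{Model and results}
\subsection{Model}

Let $\Lambda$ be a finite set of sites.
The spins $\phi_i$, $i\in\Lambda$, take values in a closed subgroup $\Phi$ of $\mathbb R/2\pi\mathbb Z$, and $d\mu(\phi)$ is the uniform probability measure on $\Phi^\Lambda$.
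Invariance of $\mu$ under shifts is part of the gauge symmetry and is implicit in Ref.~\cite{OO}.
Its normalization only changes the pressure by a constant.

The interaction terms are labeled by a finite set $A$ (see Remark~\ref{rem:infinite} for infinitely many harmonics).
To each $a\in A$ we attach integers $n_{a,i}$, an angle, and a unit vector:
\begin{align}
\phi_a=\sum_{i\in\Lambda}n_{a,i}\phi_i,
\qquad
S_a(\phi)=(\cos\phi_a,\sin\phi_a).
\end{align}
In the configuration $\phi=0$, every $S_a$ equals $\mathbf e=(1,0)$.
The random potential is
\begin{align}
U=-\sum_{a\in A}\beta_a\,(J_a\cos\phi_a+K_a\sin\phi_a).
\end{align}
All couplings are independent and Gaussian, and $J_a$ and $K_a$ have variance $\sigma_a^2>0$ and means $D_a\ge0$ and $0$, respectively.
We work on the Nishimori line $\beta_a=D_a/\sigma_a^2$ and parametrize it by
\begin{align}
x_a=\beta_aD_a=\beta_a^2\sigma_a^2\ge0.
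\end{align}
In terms of the vectors $y_a=(J_a,K_a)/\sigma_a$, the model reads
\begin{align}
U(\phi,y)=-\sum_{a\in A}\sqrt{x_a}\,y_a\cdot S_a(\phi),
\qquad
y_a=\sqrt{x_a}\,\mathbf e+g_a,
\label{model}
\end{align}
where the $g_a$ are independent standard Gaussian vectors in $\mathbb R^2$.

We write $\E$ for the average over the disorder.
The partition function, thermal average, and quenched pressure are
\begin{align}
Z=\int d\mu(\phi)\,e^{-U},
\qquad
\langle F\rangle=\frac1Z\int d\mu(\phi)\,F\,e^{-U},
\qquad
P(x)=\E[\log Z].
\end{align}
We also use the mean vectors and the $2\times2$ matrices of truncated correlations,
\begin{align}
M_a=\langle S_a\rangle,
\qquad
C_{ab}=\bigl\langle (S_a-M_a)\,S_b^{\mathsf T}\bigr\rangle,
\label{MC}
\end{align}
where vectors are read as columns.
The sum of the squared entries of a matrix $C$ is denoted by $\|C\|^2$.

\subsection{Examples}

The two-body model of Ref.~\cite{OO} corresponds to $a=(ij,m)$ and $\phi_a=m(\phi_i-\phi_j)$.
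With $m=1$ only, the groups $\Phi=\{0,\pi\}$, $\Phi\cong Z_q$, and $\Phi=\mathbb R/2\pi\mathbb Z$ give the Ising spin glass, the $Z_q$ gauge glass, and the $XY$ gauge glass.
Taking $\Phi\cong Z_q$ and $m=0,\dots,q-1$ gives the gauge-invariant Potts model.
One-body terms $\phi_a=m\phi_i$ and many-body terms such as $\phi_a=m(\phi_i-\phi_j-\phi_k)$ need no separate treatment.
To study a correlation whose angle does not occur in $U$, one adds it to $A$ with $x_a=0$.

\subsection{Main Results}

The following statements hold for the model~\eqref{model} at every $x\in[0,\infty)^A$.
Derivatives on the boundary are one-sided.

\begin{theorem}[First Griffiths inequality]
\label{first}
For every $a\in A$,
\begin{align}
\frac{\partial P}{\partial x_a}=\frac12\,\E\bigl[1+\langle\cos\phi_a\rangle\bigr]\ge0.
\label{eq:first}
\end{align}
\end{theorem}

\begin{theorem}[Second Griffiths inequality]
\label{second}
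For all $a,b\in A$, possibly equal,
\begin{align}
2\,\frac{\partial^2P}{\partial x_b\,\partial x_a}
=\frac{\partial}{\partial x_b}\E\bigl[\langle\cos\phi_a\rangle\bigr]
=\E\bigl[\|C_{ab}\|^2\bigr]\ge0.
\label{eq:second}
\end{align}
Written out, the quantity averaged on the right is
\[
\|C_{ab}\|^2=\sum_{u,v\in\{\cos,\sin\}}
\bigl(\langle u(\phi_a)v(\phi_b)\rangle-\langle u(\phi_a)\rangle\langle v(\phi_b)\rangle\bigr)^2.
\]
\end{theorem}

\begin{theorem}[Convexity on the Nishimori line]
\label{convex}
The function $P$ is jointly convex on $[0,\infty)^A$.
\end{theorem}

\begin{theorem}[Gibbs--Bogoliubov inequality on the Nishimori line]
\label{GB}
Let $x,x^0\in[0,\infty)^A$, and let $\E[\langle\cdots\rangle_0]$ denote the average in the model with parameters $x^0$.
Then
\begin{align}
P(x)\ge P(x^0)+\frac12\sum_{a\in A}(x_a-x_a^0)\,\E\bigl[1+\langle\cos\phi_a\rangle_0\bigr].
\label{eq:GB}
\end{align}
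\end{theorem}

\begin{remark}
The Gibbs--Bogoliubov inequality stated in Ref.~\cite{OO} is the case in which $x$ is supported on two-body terms and $x^0$ on one-body terms.
The Ising case goes back to Ref.~\cite{OO2}.
\end{remark}

\section{Proof of main results}

\subsection{Gauge transformation and chain rule}

For $\theta\in\Phi^\Lambda$, let $R_a$ be the rotation of the plane through the angle $\sum_i n_{a,i}\theta_i$.
The gauge transformation is $\phi\to\phi+\theta$, $y_a\to R_ay_a$.
It sends $S_a$ to $R_aS_a$, and so it preserves $U$.
Since it also preserves $\mu$, it acts on thermal averages by
\begin{align}
M_a\to R_aM_a,
\qquad
C_{ab}\to R_aC_{ab}R_b^{\mathsf T}.
\label{covariance}
\end{align}
We use Nishimori's gauge argument~\cite{Nishimori,Nishimori2,ON} in the following form.

\begin{lemma*}
Let $F(\phi,y)$ be gauge invariant, continuous, and of at most linear growth in $y$.
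Then
\begin{align}
\E[F(0,y)]=\E[\langle F\rangle].
\label{gauge}
\end{align}
\end{lemma*}

\begin{proof}
The density of $y$ is $\rho(y)\,e^{-U(0,y)}$, where $\rho(y)=\prod_a(2\pi)^{-1}e^{-(|y_a|^2+x_a)/2}$ is invariant under rotations of each $y_a$.
The change of variables $y_a\to R_ay_a$ therefore gives
\[
\E[F(0,y)]=\int dy\,\rho(y)\,e^{-U(\theta,y)}F(\theta,y)
\]
for every $\theta$.
Averaging over $\theta$ yields $\E[F(0,y)]=\int dy\,\rho\,Z\,\langle F\rangle$.
The function $\langle F\rangle$ is itself gauge invariant and does not depend on $\phi$, so the same formula applied to it gives $\E[\langle F\rangle]=\int dy\,\rho\,Z\,\langle F\rangle$.
\end{proof}

We take derivatives with the Gaussian vectors $g_a$ held fixed.
For $x_b>0$, Eq.~\eqref{model} gives $-2\,\partial U/\partial x_b=S_b\cdot(\mathbf e+y_b/\sqrt{x_b})$, and hence
\begin{align}
2\,\frac{\partial\log Z}{\partial x_b}=M_b\cdot\Bigl(\mathbf e+\frac{y_b}{\sqrt{x_b}}\Bigr),
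\qquad
2\,\frac{\partial M_a}{\partial x_b}=C_{ab}\Bigl(\mathbf e+\frac{y_b}{\sqrt{x_b}}\Bigr).
\label{chain}
\end{align}
The quantities $M_a$ and $C_{ab}$ are bounded, and $|\log Z|\le\sum_a\sqrt{x_a}\,|y_a|$.
Dominated convergence thus allows differentiation under $\E$ when $x_b>0$.
It also shows that $P$, $\E[M_a]$, and $\E[\|C_{ab}\|^2]$ are continuous on $[0,\infty)^A$.
By the mean value theorem, it is then enough to prove each derivative formula when the parameter being varied is positive.

\subsection{Proof of Theorem~\ref{first}}

As in Ref.~\cite{MNC}, we use the exact local energy.
The lemma with $F=S_a\cdot y_a$ gives $\E[M_a\cdot y_a]=\E[\mathbf e\cdot y_a]=\sqrt{x_a}$.
The first formula in Eq.~\eqref{chain} then yields $2\,\partial P/\partial x_a=\E[\mathbf e\cdot M_a]+1$.
Since $\mathbf e\cdot M_a=\langle\cos\phi_a\rangle\ge-1$, this proves Eq.~\eqref{eq:first}.
\qed

\subsection{Proof of Theorem~\ref{second}}
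\label{sec:second}

The lemma with $F=S_a\cdot M_a$ gives $\E[\mathbf e\cdot M_a]=\E[|M_a|^2]$, so that
\begin{align}
\E[\langle\cos\phi_a\rangle]=1-\E\bigl[|\mathbf e-M_a|^2\bigr].
\end{align}
Differentiating the right-hand side, we obtain
\begin{align}
\frac{\partial}{\partial x_b}\E[\langle\cos\phi_a\rangle]
&=\E\Bigl[(\mathbf e-M_a)\cdot C_{ab}\Bigl(\mathbf e+\frac{y_b}{\sqrt{x_b}}\Bigr)\Bigr]
\nonumber\\
&=\E\Bigl[\Bigl\langle(S_a-M_a)\cdot C_{ab}\Bigl(S_b+\frac{y_b}{\sqrt{x_b}}\Bigr)\Bigr\rangle\Bigr]
\nonumber\\
&=\E\bigl[\|C_{ab}\|^2\bigr].
\label{key}
\end{align}
The first equality is Eq.~\eqref{chain}.
The second is the lemma, because the expression inside $\langle\cdots\rangle$ is gauge invariant by Eq.~\eqref{covariance}.
For the third, note that $C_{ab}$ and $y_b$ do not depend on $\phi$.
The term containing $y_b$ vanishes since $\langle S_a-M_a\rangle=0$, and the other term is
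\[
\sum_{r,s=1}^2(C_{ab})_{rs}\,\bigl\langle(S_a-M_a)_r(S_b)_s\bigr\rangle=\|C_{ab}\|^2
\]
by the definition~\eqref{MC}.
Together with Theorem~\ref{first}, this proves Eq.~\eqref{eq:second}.
\qed

\subsection{Proof of Theorem~\ref{convex}}

This step is the usual trace proof of the Schur product theorem.
The block matrix $C=(C_{ab})_{a,b\in A}$ is a covariance matrix, so it has a symmetric square root.
Given $v\in\mathbb R^A$, let $V$ be the diagonal matrix that equals $v_a$ times the identity on block $a$.
Then
\begin{align}
\sum_{a,b}v_av_b\|C_{ab}\|^2=\operatorname{tr}(VCVC)=\|C^{1/2}VC^{1/2}\|^2\ge0.
\end{align}
By Theorem~\ref{second}, the Hessian of $P$ is continuous and positive semidefinite on $(0,\infty)^A$.
Hence $P$ is convex there, and by continuity also on $[0,\infty)^A$.
\qed

\subsection{Proof of Theorem~\ref{GB}}

For $x^0\in(0,\infty)^A$, convexity gives $P(x)\ge P(x^0)+(x-x^0)\cdot\nabla P(x^0)$.
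By Theorem~\ref{first}, this is Eq.~\eqref{eq:GB}.
Its right-hand side is continuous in $x^0$, so the inequality extends to the boundary.
\qed

\begin{remark}
\label{rem:infinite}
The theorems extend to a countable set $A$ when $\sum_ax_a<\infty$, and also $\sum_ax_a^0<\infty$ in Theorem~\ref{GB}.
Let $U_k$ contain the first $k$ terms, and let $Z_k$ be its partition function.
For each $\phi$, the variable $U_k$ is Gaussian, with absolute mean and variance at most $\sum_ax_a$, and $U_k\to U$ in mean square uniformly in $\phi$.
Thus $e^{\pm U_k}$ are bounded in $L^2$ over spins and disorder, and $e^{-U_k}\to e^{-U}$ in $L^1$.
It follows that $\log Z_k$ and the thermal averages of bounded spin functions converge in probability.
Moreover, $\E[Z_k+Z_k^{-1}]$ is bounded by Jensen's inequality, so $\log Z_k$ is uniformly integrable.
Hence $P$, $\E[M_a]$, and $\E[\|C_{ab}\|^2]$ are the limits of their truncated versions.
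Theorems~\ref{convex} and~\ref{GB} pass to the limit, as do the derivative formulas integrated over one parameter.
The limiting integrands are continuous in that parameter, so the derivative formulas themselves follow.
\end{remark}

\section{Conclusion}

For Gaussian gauge glasses on the Nishimori line, the second Griffiths inequality and its exact sum-of-squares formula reduce to the three equalities in Eq.~\eqref{key}.
The Gibbs measure is differentiated only once, and no thermal average of more than two vectors $S_a$ appears.

The proof does not use the commutativity of the spin group.
It applies unchanged when the configurations form a compact group with Haar measure and $S_a(\phi)=R_a(\phi)\mathbf e_a$, where $R_a$ is a continuous finite-dimensional orthogonal representation and $\mathbf e_a$ is a unit vector.
One replaces $\mathbf e$ by $\mathbf e_a$, $\cos\phi_a$ by $\mathbf e_a\cdot S_a$, the configuration $0$ by the identity element, and shifts by left multiplication.

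The Gaussian assumption is still needed in our argument.
It ensures that moving along the Nishimori line merely translates the disorder $y_b$, which is what gives Eq.~\eqref{chain}.
We make no claim for other disorder distributions.
For general non-Gaussian channels, the analogue of Theorem~\ref{convex} is known to fail~\cite{KM}.

\end{document}
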